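# Combinatorial Online Prediction with Constant Overhead per Trial via Metarounding Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction over a combinatorial class, such as the covers of a set system, when the class is accessible only through an offline α-approximation algorithm. The known conversions of such an algorithm into an online one solve optimization problems at every trial. We give a strategy that spends, in the worst case, constant time per nonzero entry of the loss vector and constant time to predict. It needs no relaxation, loses nothing in the approximation ratio, and works against adaptive adversaries. Its α-regret consists of the minimax leading term, with the sharp constant, and an additive term polynomial in the dimension. We also show that black-box strategies cannot avoid a term of this kind.

## 1 Introduction

Repeated decisions about routes, rankings or covers can be modeled as a game over a finite class $\mathcal C\subseteq\mathbb R^n_+$ of combinatorial concepts. At trial $t=1,\dots,T$, (i) the player draws a concept $c_t$ from a distribution $p_t$ over $\mathcal C$, (ii) the adversary reveals $\ell_t\in\mathcal L=[0,1]^n$, and (iii) the player pays $c_t\cdot\ell_t$. When the offline problem can be solved only within a factor $\alpha$, performance is measured by the α-regret

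$$\sum_{t=1}^T E_{c\sim p_t}[c\cdot\ell_t]-\alpha\min_{c\in\mathcal C}\sum_{t=1}^T c\cdot\ell_t .$$

Our upper bounds hold for every loss sequence, so $\ell_t$ may depend on $p_t$ and on the earlier predictions.

For tractable classes of 0/1 vectors with $m$ ones, Component Hedge [12] attains the minimax 1-regret $O(m\sqrt{T\ln(n/m)})$. It performs a projection and a decomposition at each trial. Follow the Perturbed Leader [11] needs just one exact optimization per trial, but its regret bound is larger and does not survive approximation.

Kakade et al. [10] were the first to obtain $O(\sqrt T)$ α-regret from an arbitrary approximation algorithm. Fujita et al. [6] made the time per trial independent of $T$ by using metarounding [3]. They assume that the approximation guarantee is relative to a tractable relaxation, and they compete at ratio $\alpha+\varepsilon$. Later work reduced the number of calls to the offline algorithm. All strategies below have $O(\sqrt T)$ regret at the stated ratio.

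| Strategy | Offline algorithm | Ratio | Work per trial |
|---|---|---|---|
| Kakade et al. [10] | any | $\alpha$ | $O(T)$ calls |
| Fujita et al. [6] | relaxation-based | $\alpha+\varepsilon$ | $poly(n,1/\varepsilon)$ time |
| Garber [7] | any | $\alpha$ | $O(n^2\sqrt T\ln T)$ calls |
| Hazan et al. [9] | any | $\alpha$ | $O(n\ln T)$ calls and centroid computations |
| Mitsuboshi et al. [14] | relaxation-based | $\alpha+\varepsilon$ | $O(\varepsilon^{-2}\ln n)$ calls, times an input-dependent factor |
| This paper | any | $\alpha$ | $O(1+\lVert\ell_t\rVert_0)$ time |

There are two standard ways to save time. One is to update only once in $\tau$ trials, which multiplies the regret by $\sqrt\tau$. The other is to keep a random prediction for many trials, as lazy algorithms do [11, 17]. This requires an oblivious adversary, and exact optimization over the class or a relaxation.

We are concerned with the whole running time, of which the calls are only a part. We assume the following.

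**Assumption 1** *Given $w\in\mathcal L$, the algorithm $A$ outputs $c\in\mathcal C$ such that $c\cdot w\le\alpha\,x\cdot w$ for all $x\in\mathcal P$. Here $\mathcal P\supseteq\mathcal C$ is an arbitrary set, unknown to the player.*

The case $\mathcal P=\mathcal C$ is ordinary α-approximation. The assumption of [6] is the case where $\mathcal P$ is known, convex and tractable. Let $\|\ell\|_0$ be the number of nonzero entries of $\ell$. We prove the following.

**Theorem 1** *Suppose that Assumption 1 holds with $\alpha\ge1$, that $\mathcal C\subseteq[0,1]^n$, and that $\|c\|_1\le m$ on $\mathcal C$, where $1\le m\le n$. For any $\varepsilon\in(0,1]$, there is a strategy whose worst-case running time at trial $t$ is $O(1+\|\ell_t\|_0)$ and whose α-regret is at most*

$$(1+\varepsilon)\,\alpha m\sqrt{\frac T2\ln\frac{2n}m}+poly(n,\alpha,1/\varepsilon).$$

*The constant in the running time is absolute.*

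Thus the $poly(n,1/\varepsilon)$ time of [6] drops to the time needed to read $\ell_t$, the relaxation is not needed, and $\varepsilon$ no longer affects the ratio. The time bound holds even when the steps of a polynomial-time $A$ are charged to the player. To our knowledge, the result is new also for $\alpha=1$.

The additive term has high degree, so the first term dominates only once $T$ exceeds a polynomial in $n$. Section 6 shows that the leading constant is optimal and that some polynomial additive term is necessary.

The central notion is a *metarounding table*, which stores metaroundings of the vertices of a small cross-polytope. With a table, the player can follow a linear function of the recent losses in constant time. This cancels the usual cost of updating rarely, and the next table can be built slowly in the background.

The difficulty is that the whole cross-polytope must be roundable, although the set of roundable points is unknown. Our main technical contribution is a barrier with only $n+1$ moving facets. Each failure to build a table moves one facet, and the resulting gain in a potential pays for the lost time.

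We build on several known ideas:

- Barrier-regularized leaders are due to Abernethy et al. [1]. A barrier is added to the entropy in [2], and its stability is used to save Hessian inversions in [8].
- The alternative between rounding and separation is due to Garber [7]. Hazan et al. [9] charge cuts to the potential of the learner.
- Our facet update adapts the method of simplices of Yamnitsky and Levin [21].
- Interleaving learners to absorb a delay goes back to [20].

## 2 Preliminaries

As in [6], the horizon $T$ is available for tuning. One step is an operation on reals (arithmetic, comparison, square root or logarithm), a memory access, or the draw of a uniform index or a uniform real. The algorithm $A$ is either a one-step oracle, as in [6], or takes $poly(n)$ steps. The vector $\ell_t$ arrives as the list of its nonzero entries, and a prediction is a pointer to a stored concept. The player starts with one arbitrary concept $c_0$.

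We allow $\mathcal L=[-1,0]^n$ as well as $[0,1]^n$. With this loss space and $\alpha\le1$, Assumption 1 describes reward maximization.

A convex $C^3$ function $f$ on an open convex set is *self-concordant* if it tends to infinity at the boundary and $|D^3f[h,h,h]|\le2(D^2f[h,h])^{3/2}$. The property is preserved under sums, and it holds for affine functions $s$ and for $-\ln s$. If the domain is bounded, then $H=\nabla^2f(z)$ is positive definite. We write

$$\|h\|_z=\sqrt{h^\top Hh},\qquad \|g\|_z^*=\sqrt{g^\top H^{-1}g},$$

and call $\nu=\|\nabla f(z)\|_z^*$ the *decrement* of $f$ at $z$. We use three standard facts [15, Section 4.1].

- **(F1)** Every $y$ with $\|y-z\|_z<1$ lies in the domain.
- **(F2)** If $\nu<1$, then $\min f\ge f(z)-\dfrac{\nu^2}{2(1-\nu)}$.
- **(F3)** If $\nu<1$, the decrement after the Newton step $z\leftarrow z-H^{-1}\nabla f(z)$ is at most $\nu^2/(1-\nu)^2$. This is at most $\nu/2$ when $\nu\le1/4$.

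A *regularizer* consists of a bounded open convex set $Z\subseteq\mathbb R^n$, a point $z^\circ\in Z$, and nonnegative convex functions $\Phi$ on $\bar Z$ and $B$ on $Z$ that vanish at $z^\circ$. We require the following.

- **(R1)** $\nabla^2\Phi$ is positive definite on $Z$, and $a\Phi+B$ is self-concordant on $Z$ for every $a>0$. Gradients and Hessians can be computed in $poly(n)$ steps.
- **(R2)** $B((1-\beta)z+\beta z^\circ)\le2n\ln(1/\beta)$ for all $z\in\bar Z$ and $\beta\in(0,1]$.

Throughout, $M\ge1$ bounds the 1-norm on $\mathcal C\cup Z$, and $V$ bounds $\ell_t^\top[\nabla^2\Phi(z)]^{-1}\ell_t$ over all $t$ and $z\in Z$. A *comparator* is a point $z^*\in\alpha\mathcal P\cap\bar Z$.

## 3 Main Structure

The trials are grouped into *windows* of length at most $b$. Our strategy has two components: a sampler, which acts at every trial, and a planner, which prepares a table for each window. We begin with the sampler.

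**Definition 1** *An approximate metarounding of $v\in\mathbb R^n$ is a distribution $p$ over $\mathcal C$ such that $E_{c\sim p}[c\cdot\ell]\le v\cdot\ell+2/T$ for all $\ell\in\mathcal L$. A metarounding table for a point $z$ and a symmetric matrix $J$ consists of approximate metaroundings $q_0$ of $z$ and $q_i^\pm$ of $z\mp nbJe_i$, for $i=1,\dots,n$.*

Each distribution is stored by the alias method [18]. This takes time linear in its support, after which a sample takes constant time.

---
**Algorithm 1** Playing a window with a table

The array $\delta$ is zero when the window starts. At each trial $t$ of the window:

1. Draw $i$ uniformly from $\{1,\dots,n\}$.
2. With probability $|\delta_i|/b$, draw $c_t$ from $q_i^{\mathrm{sign}(\delta_i)}$. Otherwise, draw $c_t$ from $q_0$.
3. Predict $c_t$, and add the nonzero entries of $\ell_t$ to $\delta$.
---

**Proposition 2** *Algorithm 1 takes $O(1+\|\ell_t\|_0)$ steps at trial $t$. If $\delta$ is the total loss vector of the window, the expected loss in the window is at most*

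$$z\cdot\delta-\frac12\delta^\top J\delta+\sum_t\Big(\frac12\ell_t^\top J\ell_t+\frac2T\Big).$$

*Proof.* The time bound is immediate. Let $\delta_t$ be the array before trial $t$, and note that $\|\delta_t\|_\infty\le b$. Then $p_t$ is an approximate metarounding of

$$z-\sum_{i=1}^n\frac1n\cdot\frac{\delta_{t,i}}b\,nbJe_i=z-J\delta_t .$$

Now sum over the window and use $2\sum_t\ell_t^\top J\delta_t=\delta^\top J\delta-\sum_t\ell_t^\top J\ell_t$. □

A learner that updates once per window pays a quadratic penalty in $\delta$, of order $b^2$. The negative term in Proposition 2 will cancel this penalty, leaving one of order $b$. The next definition says what we need from the planner.

**Definition 2** *Fix a regularizer and $\varepsilon\in(0,1]$. A planner with delay $\tau$ and overhead $\Gamma$ is given $b\le T$ and $\eta>0$. It faces windows of length at most $b$ and of total length at most $T$. Before each window, within $\tau$ steps, it either passes or outputs a table for some $(z,J)$ with*

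$$z\in Z,\qquad J\preceq(1+\varepsilon)\eta[\nabla^2\Phi(z)]^{-1}.$$

*In the latter case the window is played, and the planner then receives its total loss vector $\delta$. For every comparator $z^*$, the planner guarantees*

$$\sum_{\text{played windows}}\Big((z-z^*)\cdot\delta-\frac12\delta^\top J\delta\Big)+2Mb\cdot\#\text{passes}\le\frac{\Phi(z^*)}\eta+\Gamma b.\tag{1}$$

**Proposition 3** *Suppose that a planner with delay $\tau$ and overhead $\Gamma$ exists. Then for any $D>0$ there is a strategy that takes $O(1+\|\ell_t\|_0)$ steps at trial $t$ and satisfies, for every comparator $z^*$,*

$$\sum_{t=1}^T\big(E_{c\sim p_t}[c]-z^*\big)\cdot\ell_t\le(1+2\varepsilon)\max\Big\{1,\frac{\Phi(z^*)}D\Big\}\sqrt{2DVT}+O\Big(\frac{(\Gamma+M)\tau}{\varepsilon^2}\Big).$$

*Proof.* We use two planners, with window lengths $b_1=\lceil\tau/\varepsilon^2\rceil$ and $b_2=\tau$. Any trial contributes at most $2M$ to the left-hand side, so we may assume $b_1\le T$.

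For the first $\tau$ trials we predict $c_0$ while planner 1 prepares. After that, the windows of the two planners alternate, starting with planner 1. A played window uses Algorithm 1, and in a passed window we predict $c_0$.

During a window of one planner, the other planner executes one step per trial. Since $b_1,b_2\ge\tau$, it finishes in time. Each planner has its own array $\delta$, and we count clearing it as part of the preparation. This proves the time bound.

Planner 1 handles at most $T_1=T$ trials. Every window of planner 2 follows a complete window of planner 1, so planner 2 handles at most $T_2=\varepsilon^2T$ trials. By Proposition 2 and (1), the trials of planner $j$ contribute at most

$$\frac{\Phi(z^*)}{\eta_j}+\frac{(1+\varepsilon)\eta_jVT_j}2+\Gamma b_j+2 .$$

Set $\eta_j=\sqrt{2D/((1+\varepsilon)VT_j)}$. The first two terms are then at most $\max\{1,\Phi(z^*)/D\}\sqrt{2(1+\varepsilon)DVT_j}$. Sum over $j$, use $(1+\varepsilon)^{3/2}\le1+2\varepsilon$, and add $2M\tau$ for the first $\tau$ trials. □

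In Section 5 we construct a planner for which the last term in Proposition 3 is

$$\Lambda=M\cdot poly(n,1/\varepsilon,\ln(MT)).$$

The entropy and the squared Euclidean norm then give the following bounds. In both, trial $t$ takes $O(1+\|\ell_t\|_0)$ steps.

**Corollary 4** *Let $1\le m\le n$. Against all $x\in\mathcal P\cap[0,1]^n$ with $\|x\|_1\le m$, the player can achieve α-regret $(1+2\varepsilon)\alpha m\sqrt{(T/2)\ln(2n/m)}+\Lambda$.*

*Proof.* Let $\mu=\alpha m$ and write $z_0=\mu-\sum_{i=1}^nz_i$. Let $Z=\{z: z_i>0\text{ for }0\le i\le n\}$ and $z_i^\circ=\mu/(2n)$ for $i\ge1$, so that $z^\circ_0=\mu/2$. Put

$$\Phi(z)=\sum_{i=0}^nz_i\ln\frac{z_i}{z_i^\circ},\qquad B(z)=-n\ln\frac{z_0}{z_0^\circ}-\sum_{i=1}^n\ln\frac{z_i}{z_i^\circ}.$$

Both functions are minimized at $z^\circ$, and (R2) is immediate. For $k\ge1$, the function $\psi(y)=ay\ln y-k\ln y$ satisfies $|\psi'''|\le2\psi''/y\le2(\psi'')^{3/2}$. This gives (R1).

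For $h\in\mathbb R^n$ and $\ell\in[0,1]^n$, put $h_0=-\sum_{i\ge1}h_i$ and $\ell_0=0$. By the Cauchy–Schwarz inequality,

$$(\ell\cdot h)^2=\Big(\sum_{i=0}^n\big(\ell_i-\tfrac12\big)h_i\Big)^2\le\frac\mu4\sum_{i=0}^n\frac{h_i^2}{z_i}=\frac\mu4\,h^\top\nabla^2\Phi(z)h .$$

The same holds for $-\ell$, so we can take $V=\mu/4$. For $z^*=\alpha x$, every ratio $z^*_i/z_i^\circ$ is at most $2n/m$. So we apply Proposition 3 with $D=\mu\ln(2n/m)$. □

**Corollary 5** *Suppose that $\|\ell_t\|_2\le F$ for all $t$. Against all $x\in\mathcal P$ with $\|x\|_2\le R$, the player can achieve α-regret $(1+2\varepsilon)\alpha RF\sqrt T+\Lambda$.*

*Proof.* Let $Z$ be the open ball of radius $\rho=\alpha R$ around $z^\circ=0$. Take $\Phi(z)=\|z\|_2^2/2$ and the standard self-concordant barrier $B(z)=-\ln(1-\|z\|_2^2/\rho^2)$. Then (R2) follows from $1-(1-\beta)^2\ge\beta$. Apply Proposition 3 with $D=\rho^2/2$ and $V=F^2$. □

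Up to the factor $1+2\varepsilon$, the leading term of Corollary 5 is that of Hazan et al. [9].

Theorem 1 follows from Corollary 4 with $M=\alpha m$ and with $\varepsilon/3$ in place of $\varepsilon$. Indeed, $\Lambda\le QT^{1/4}$ for some $Q=poly(n,\alpha,1/\varepsilon)$, and $QT^{1/4}\le\varepsilon\sqrt T/6+2Q^2/\varepsilon$. The first summand is at most $(\varepsilon/3)\alpha m\sqrt{(T/2)\ln(2n/m)}$.

## 4 Examples and Applications

### 4.1 Online Set Cover

Let $\mathcal C$ consist of the indicator vectors of the covers of a ground set $S$ by $n$ given sets. The greedy algorithm [5] satisfies Assumption 1 with $\alpha=1+\ln|S|$. Some optimal cover uses at most $m=\min\{|S|,n\}$ sets, so Corollary 4 applies with this $m$. The time at a trial is proportional to the number of sets charged at that trial.

### 4.2 Online MAX-SAT

Fix $n$ clauses. Represent an assignment by the indicator vector of the clauses it satisfies, and store the assignment with the vector. There is a deterministic combinatorial algorithm with $\alpha=3/4$ [16]. Suppose that one clause is presented at each trial. Corollary 5, with $R=\sqrt n$ and $F=1$, gives $3/4$-regret $O(\sqrt{nT})+\Lambda$ in constant time per trial.

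### 4.3 Tractable Classes

For paths, spanning trees and matchings we can take $\alpha=1$. For example, for $d\times d$ permutation matrices we get regret $(1+\varepsilon)d\sqrt{(T/2)\ln2d}+poly(d,1/\varepsilon)$ in the $O(d^2)$ time needed to read a loss matrix.

## 5 Construction of the Planner

The planner uses $A$ only through the following subroutine, which is Proposition 9 in the Appendix. Given $v$ with $\|v\|_1\le M$, it finds in $poly(n,\ln(MT))$ steps either an approximate metarounding of $v$, or a vector $w\in\mathcal L$ whose answer $c=A(w)$ satisfies $(c-v)\cdot w>1/T$. In the second case, we call the affine function

$$g(y)=(y-c)\cdot w+1/T$$

a *cut* for $v$. It is nonconstant, and $g(v)<0$.

For the analysis, fix a comparator $z^*$. Call an affine function *valid* if it is nonnegative on $\{y:\|y-z^*\|_1\le1/T\}$. Every cut is valid, because $c\cdot w\le z^*\cdot w$ and $\|w\|_\infty\le1$.

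### 5.1 Our formulation

The planner stores the sum $L$ of the loss vectors of its played windows. It also stores $n+1$ linearly independent valid affine functions $s_0,\dots,s_n$. Let $S$ be the $(n+1)\times(n+1)$ matrix of their coefficients, and set

$$\lambda=\frac{2560\,n^2Mb}\varepsilon,\qquad\theta=\frac1{80n}.$$

On the part of $Z$ where all the $s_j$ are positive, define

$$f(y)=\frac1\lambda\Big(L\cdot y+\frac{\Phi(y)}\eta\Big)+B(y)-\sum_{j=0}^n\ln s_j(y)+\ln|\det S|.\tag{2}$$

This function is self-concordant by (R1). Our potential is $\Psi=\lambda\min f$.

Adding a new logarithmic term for every cut would make the cost of the barrier grow with the number of cuts. Instead, we blend each cut into one of the $s_j$. The determinant in (2) records the progress made by this operation. It also makes $f$ invariant under positive scaling of each $s_j$.

### 5.2 Metarounding with a Moving Simplex

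---
**Algorithm 2** The planner

1. Let $L=0$ and $z=z^\circ$. Let $s_i(y)=3M+y_i-z^\circ_i$ for $1\le i\le n$, and $s_0(y)=3M-\sum_i(y_i-z_i^\circ)$.
2. Before each window:
   - (a) If the previous window was played, add its total loss vector $\delta$ to $L$.
   - (b) Update $z$ by $\lceil\log_2(\lambda T)\rceil$ Newton steps on $f$. Let $J=\frac{1+\varepsilon}\lambda[\nabla^2f(z)]^{-1}$.
   - (c) Run the subroutine on $z$ and on the points $z\mp nbJe_i$. If no run returns a cut, **output** the table.
   - (d) Otherwise, let $g$ be one of the cuts. If $g(z)<0$, replace $g$ by $g-g(z)$. Put $u_j=s_j/s_j(z)$, write $g=\sum_j\gamma_ju_j$, and scale $g$ by a positive factor so that $\|\gamma\|_2=1$. For $k=\arg\max_j\gamma_j$, replace $s_k$ by $u_k+\theta g$, and **pass**.
---

The initial functions are valid, since $\|z^*-z^\circ\|_1\le2M$. Step (d) preserves validity, since it only forms nonnegative combinations of valid functions and positive constants.

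We maintain the invariant that the decrement is at most $1/4$ when step (b) begins. It is zero initially, and Lemmas 1 and 2 show that the invariant is preserved. By (F3), the decrement after step (b) is at most $\nu_0=1/(\lambda T)$.

The domain of $f$ lies in the 1-norm ball of radius $M$, so (F1) gives

$$\|w\|_z^*\le M\|w\|_\infty\quad\text{for all }w\in\mathbb R^n.\tag{3}$$

Hence every point $v$ used in step (c) satisfies

$$\|v-z\|_z\le\frac{2nbM}\lambda\le\frac1{8n}.\tag{4}$$

In particular $v\in Z$, so the subroutine applies.

**Lemma 1** *Adding the vector $\delta$ of a played window to $L$ increases $\Psi$ by at least $z\cdot\delta-\frac12\delta^\top J\delta-\frac1T$. The new decrement is at most $1/4$.*

*Proof.* Let $a=\|\delta\|_z^*/\lambda$. By (3), $a\le Mb/\lambda$. The Hessian does not change, so the new decrement is at most $a+\nu_0\le\varepsilon/4$. The value at $z$ was at least $\min f$, and it increases by $z\cdot\delta/\lambda$. By (F2), $\Psi$ increases by at least

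$$z\cdot\delta-\frac{(1+\varepsilon)\lambda}2(a+\nu_0)^2\ge z\cdot\delta-\frac{(1+\varepsilon)\lambda a^2}2-\lambda\nu_0,$$

where we used $2a+\nu_0\le1$. Finally, $(1+\varepsilon)\lambda a^2=\delta^\top J\delta$. □

**Lemma 2** *Step (d) keeps $S$ nonsingular, keeps $z$ in the domain, and increases $\Psi$ by at least $2Mb$. The new decrement is at most $1/4$.*

*Proof.* By scaling invariance we may assume $s_j=u_j$ for all $j$. Let $f'$ be the new function (2), and let $H$ and $H'$ be the Hessians of $f$ and $f'$ at $z$.

We first bound $g(z)$ and $\gamma_k$. If $g$ was shifted, then $g(z)=0$. Otherwise $g(z)\ge0>g(v)$ for a point $v$ satisfying (4). Since $H\succeq\sum_j\nabla u_j\nabla u_j^\top$ and $\|\gamma\|_2=1$,

$$g(z)\le g(z)-g(v)=\sum_j\gamma_j\nabla u_j\cdot(z-v)\le\|z-v\|_z .$$

In both cases $\sum_j\gamma_j=g(z)\ge0$, so the positive entries of $\gamma$ sum to at least $\|\gamma\|_1/2\ge1/2$. Therefore

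$$0\le g(z)\le\frac1{8n},\qquad\gamma_k\ge\frac1{2(n+1)}\ge\frac1{4n}.\tag{5}$$

Next we bound the value at $z$. The update multiplies $\det S$ by $1+\theta\gamma_k>0$ and $s_k(z)$ by $1+\theta g(z)>0$. This proves the first two claims, and by (5),

$$f'(z)-f(z)=\ln(1+\theta\gamma_k)-\ln(1+\theta g(z))\ge\frac\theta{8n}-\frac{\theta^2}2.\tag{6}$$

It remains to bound the new decrement. Let $u'=(u_k+\theta g)/(1+\theta g(z))$, so that $\nabla f'(z)=\nabla f(z)+\nabla u_k-\nabla u'$. We have

$$(1+\theta\gamma_k)(u_k-u')=\theta\Big((g(z)-\gamma_k)u'-\sum_{j\ne k}\gamma_ju_j\Big).$$

By (5), the coefficient vector inside the parentheses has Euclidean norm at most $1$. Let $\|\cdot\|'$ be the dual norm given by $H'$. Since $H'\succeq\nabla u'\nabla u'^\top+\sum_{j\ne k}\nabla u_j\nabla u_j^\top$, the Cauchy–Schwarz inequality gives

$$\|\nabla u_k-\nabla u'\|'\le\theta,\qquad\|\nabla u'\|'\le1 .$$

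It follows that $H\preceq H'+\nabla u_k\nabla u_k^\top\preceq(1+(1+\theta)^2)H'\preceq4H'$, and hence $\|\nabla f(z)\|'\le2\nu_0$. So the new decrement is at most $\theta+2\nu_0\le2\theta\le1/4$.

By (F2) and (6),

$$\min f'\ge f'(z)-4\theta^2\ge\min f+\frac\theta{8n}-5\theta^2=\min f+\frac1{1280n^2}.$$

Multiplying by $\lambda$ gives an increase of at least $2Mb/\varepsilon\ge2Mb$. □

**Lemma 3** *At any time, the total increase of $\Psi$ is at most $L\cdot z^*+\Phi(z^*)/\eta+1+5\lambda n\ln(4nMT)$.*

*Proof.* Initially $z^\circ$ minimizes $f$, each $s_j(z^\circ)$ equals $3M$, and $|\det S|=3M(n+1)$. So the initial potential is at least $-\lambda n\ln(3M)$.

To bound the current potential, we evaluate $f$ at $y=(1-\beta)z^*+\beta z^\circ\in Z$, where $\beta=1/(4MT)$. Since $\|y-z^*\|_1\le1/(2T)$ and $\|L\|_\infty\le T$, convexity and (R2) give

$$L\cdot y\le L\cdot z^*+1,\qquad\Phi(y)\le\Phi(z^*),\qquad B(y)\le2n\ln(4MT).$$

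Each $s_j$ is valid, so it is nonnegative at the points $y\pm e_i/(2T)$. Thus $\|\nabla s_j\|_\infty\le2Ts_j(y)$, and $s_j(y)>0$ because $s_j$ is not identically zero.

Moving the origin to $y$ does not change $\det S$. The rows then become $(s_j(y),\nabla s_j)$, with Euclidean norm at most $3nTs_j(y)$. By Hadamard's inequality,

$$\ln|\det S|-\sum_j\ln s_j(y)\le(n+1)\ln(3nT).$$

Substituting these bounds in $\Psi\le\lambda f(y)$ and subtracting the initial potential proves the claim. □

**Theorem 6** *Algorithm 2 is a planner with delay $\tau=poly(n,\ln(MT/\varepsilon))$ and overhead $\Gamma=O(n^3M\varepsilon^{-1}\ln(4nMT))$.*

*Proof.* Since $b\le T$, we have $\ln(\lambda T)=O(\ln(4nMT/\varepsilon))$. A preparation consists of this many Newton steps, $2n+1$ runs of the subroutine, the alias preprocessing, and $poly(n)$ further steps. This bounds the delay, independently of $b$ and $\eta$.

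From $\nabla^2f\succeq\nabla^2\Phi/(\eta\lambda)$ we get $J\preceq(1+\varepsilon)\eta[\nabla^2\Phi(z)]^{-1}$.

For (1), let $L$ include all played windows, the last one among them. Sum Lemma 1 over the at most $T$ played windows and Lemma 2 over the passes. By Lemma 3, the left-hand side of (1) is at most $\Phi(z^*)/\eta+2+5\lambda n\ln(4nMT)$. □

This completes the proofs of Corollaries 4 and 5, and of Theorem 1.

**When α is unknown** The value of $\alpha$ is used only to choose the regularizer and $D$. If we use an upper bound $\bar\alpha$ instead, the ratio is still the true $\alpha$, and $\bar\alpha$ appears only in the regret bound.

For losses in $[0,1]^n$ and $\alpha\ge1$, no upper bound is needed for $O(\sqrt T)$ regret. Let $R$ bound the Euclidean norm on $\mathcal C$, and take $\rho=T^{1/4}R$ and $D=R^2/2$ in Corollary 5. If $\alpha\le T^{1/4}$, Proposition 3 gives α-regret $O(\alpha^2RF\sqrt T)+\Lambda$, where $\Lambda$ grows as $T^{1/4}$ up to logarithms. If $\alpha>T^{1/4}$, the total loss is at most $RFT\le\alpha^2RF\sqrt T$ anyway.

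## 6 Lower Bounds

Call a player *black-box* if it predicts only concepts returned by $A$. Our strategy is black-box when $c_0$ comes from $A$, and it makes at most one call per trial. We first consider the leading term.

**Proposition 7** *Let $\alpha\ge1$ and $n=mN$. In the setting of Corollary 4, every black-box player can be forced to have α-regret $(1-o(1))\alpha m\sqrt{(T/2)\ln(2n/m)}$, as $T\to\infty$ and then $N\to\infty$. For $\alpha=1$, this holds for every player.*

*Proof.* Let $\mathcal H$ consist of the 0/1 vectors with a single one in each of $m$ blocks of size $N$. Let $\mathcal C=\mathcal H\cup\alpha\mathcal H$, and let $A$ return a best member of $\alpha\mathcal H$. Draw all entries of the losses as independent fair bits. The player's expected loss is $\alpha mT/2$. In each block, the best coordinate has expected loss $T/2-(1-o(1))\sqrt{(T/2)\ln N}$ [4, Section 3.7]. □

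Next we show that the additive term cannot be dropped, even under the assumption of [6] and with unlimited time between calls. Weibel et al. [19] prove a lower bound of a similar flavor for unknown domains in Euclidean space.

**Proposition 8** *For infinitely many $n$, there are $\mathcal C\subseteq[0,1]^n$, $T=\Theta(n)$ and an algorithm $A$ with the following properties. Assumption 1 holds with $\alpha=2$ and a known, tractable $\mathcal P=\mathrm{conv}(\mathcal C)$. Against an adaptive adversary, every black-box player making at most one call per trial has 2-regret $\Omega(n^{5/3})$ with probability at least $0.9$.*

On these instances, the leading term of Theorem 1 is only $O(n^{3/2})$.

*Proof.* For even $k$, let $T=k^3/4$, $h=10^6T$ and $n=4h$. For $s,u\in[-1,1]^{2h}$, define

$$\langle s\rangle=\Big(\frac{3+s}4,\frac{3-s}4\Big),\qquad[u]=\Big(\frac{1+u}2,\frac{1-u}2\Big),$$

so that $\langle s\rangle\cdot[u]=3h/2+s\cdot u/4$. Let $\mathcal C$ consist of all $\langle a,\xi\rangle$ and all $\frac12\langle a,0\rangle$, with $a,\xi\in\{\pm1\}^h$. Linear optimization over $\mathcal C$ takes $O(n)$ time.

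On input $w$, the algorithm $A$ finds $a$ minimizing $\langle a,0\rangle\cdot w$, draws $\xi$ uniformly, and returns the cheaper of $\langle a,\pm\xi\rangle$. The cost is at most $\langle a,0\rangle\cdot w$, hence at most twice the cost of any concept of the second kind. Concepts of the first kind have entries in $[1/2,1]$, so the same holds for them. Thus $\alpha=2$.

Split the first $h$ coordinates into $k$ equal blocks, and the trials into $k$ phases of length $k^2/4$. Draw $\sigma\in\{\pm1\}^h$ uniformly, and let $\sigma^j$ equal $\sigma$ on block $j$ and zero elsewhere. Suppose that, at a trial of phase $j$, the player puts weights $\pi_r$ on the answers $\langle a_r,\xi_r\rangle$. The adversary returns $[-\sigma^j,\ \mathrm{sign}(\sum_r\pi_r\xi_r)]$. The 2-regret of this trial against $\frac12\langle\sigma,0\rangle$ is

$$\frac14\Big(\frac hk-\sum_r\pi_r\,a_r\cdot\sigma^j+\Big\|\sum_r\pi_r\xi_r\Big\|_1\Big).\tag{7}$$

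We use two events.

(i) For each $j$, every answer obtained before phase $j$ has $a_r\cdot\sigma^j\le h/(2k)$. Such answers are independent of $\sigma^j$. By Hoeffding's inequality, this fails with probability at most $kTe^{-h/(8k)}<0.01$.

(ii) $\|\sum_r\pi_r\xi_r\|_1\ge h\|\pi\|_2/2$ for all $\pi\in\mathbb R^T$. This event does not depend on the signs chosen by $A$, so we may treat the $\xi_r$ as independent and uniform. For a unit vector $\pi$, the quantity $\|\sum_r\pi_r\xi_r\|_1/h$ has mean at least $1/\sqrt3$, by Khintchine's inequality. By symmetrization and contraction [13], its largest deviation from the mean over all unit vectors has expectation at most $4\sqrt{T/h}=0.004$. By Markov's inequality, (ii) fails with probability less than $0.06$.

Assume both events, and let $\phi$ be the weight on answers obtained in the current phase. There are at most $k^2/4$ of them, so $\|\pi\|_2\ge2\phi/k$, and the norm in (7) is at least $\phi h/k$. The middle sum in (7) is at most $h/(2k)+\phi h/k$. So (7) is at least $h/(8k)$, and the total is at least $hk^2/32=\Omega(n^{5/3})$. □

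## 7 Conclusion

We have shown that any α-approximation algorithm yields an online strategy that keeps the ratio $\alpha$, has the minimax leading term in its regret, and takes only a constant factor more time than reading the losses. The cost of computation appears in the regret as an additive term. Our upper and lower bounds on this term are both polynomial in $n$, but their degrees are far apart, and we make no claim of practical speed. Determining the right degree remains open.

## Appendix

The following is a form of the ellipsoid argument of [3] and [7]. We include a proof for completeness.

**Proposition 9** *Given $v$ with $\|v\|_1\le M$, one can find in $poly(n,\ln(MT))$ steps either an approximate metarounding of $v$, or $w\in\mathcal L$ whose answer $c=A(w)$ satisfies $(c-v)\cdot w>1/T$.*

*Proof.* Run the ellipsoid method, starting from the ball circumscribed about the cube $\mathcal L$. If the current center $w$ is outside $\mathcal L$, cut along a violated face. Otherwise compute $c=A(w)$. If $(c-v)\cdot w>1/T$ or $c=v$, we are done. If not, record $c$ and keep the half where $(c-v)\cdot(\ell-w)\ge0$. Every $\ell\in\mathcal L$ with $(c-v)\cdot\ell\ge1/T$ for all recorded $c$ stays in the ellipsoid.

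Let $\beta=1/(4MT)$. After $O(n^2\ln(4nMT))$ iterations, the volume is less than $\beta^n$. Let $c_1,\dots,c_N$ be the recorded concepts. Suppose that some $\ell\in\mathcal L$ had $(c_j-v)\cdot\ell>3/(2T)$ for all $j$. Since $\|c_j-v\|_1\le2M$, the whole cube $(1-\beta)\ell+\beta\mathcal L$ would then stay in the ellipsoid. This cube has volume $\beta^n$, a contradiction.

By the minimax theorem, some probability vector $\pi$ therefore satisfies

$$\max_{\ell\in\mathcal L}\Big(\sum_j\pi_jc_j-v\Big)\cdot\ell\le\frac3{2T}.$$

The left-hand side is a sum of $n$ positive parts of affine functions of $\pi$, with values in $[0,2M]$. A second run of the ellipsoid method minimizes it over the probability simplex within $1/(2T)$, in $poly(n,N,\ln(MT))$ steps. The result is an approximate metarounding of $v$. □
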